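# Counting the equilibria of smoothed neural networks for LCPs, with a new lower bound for trinomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear complementarity problem (LCP) in $n$ variables has at most $2^n$ isolated solutions. We ask how many nondegenerate zeros its smooth perturbation can have. Each such zero is an exponentially stable equilibrium of the associated neural network. For the functions that Alcantara and Chen generate from $\theta'=\bar f(\theta)(1-\theta)^k$, we prove a dichotomy. If the smoothing curve is a hyperbola, the maximum over all LCPs is $2^n$. Otherwise, suitable LCPs give at least $p_n$ zeros, where $p_1,p_2,\ldots=2,5,12,29,\ldots$ are the Pell numbers. Thus the exponential growth rate never lies strictly between $2$ and $1+\sqrt2$. The choice $\theta(t)=1-e^{-t}$ yields $n$ trinomials in $n$ variables with at least $p_n$ nondegenerate positive roots. This raises the growth rate $\sqrt5$ obtained from Haas's counterexample to Kushnirenko's conjecture. We also show that three trinomials can have $13$ nondegenerate positive roots.

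*Keywords:* Complementarity problem; Smoothing curve; Neural network; Multistability; Trinomial system

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $x$ with

$$x\ge0,\qquad Mx+q\ge0,\qquad \langle x,Mx+q\rangle=0;$$

see [1]. Smoothing methods replace the corner $\{\min(s,t)=0\}$ by a smooth curve. Two classical choices are the hyperbola $st=r^2$ [2] and the curve $e^{-s/r}+e^{-t/r}=1$ [3]. Both fit the framework of Haddou and Maheux [4], in which the curve is $\theta(s/r)+\theta(t/r)=1$ for an increasing function $\theta$.

Alcantara and Chen [5] generate such functions from a differential equation with an exponent $k\ge1$. They obtain a class $\mathscr F_1$ for $k=1$ and a class $\mathscr F_2$ for $k>1$, and they solve the smoothed problem by a steepest descent neural network. For $P_0$-problems this network has at most one equilibrium. It is also applied in [5] outside the $P_0$ class, where every nondegenerate zero of the smoothed equation is a separate attractor.

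This raises a question that, to our knowledge, has not been considered: *how many such attractors can there be, and how does their number depend on $\theta$?* The natural guess is $2^n$. Indeed, the solution set of an LCP is a union of $2^n$ convex polyhedra, so it has at most $2^n$ isolated points.

For $\theta(t)=1-e^{-t}$, the substitution $X_i=e^{-x_i/r}$ turns the smoothed LCP into $n$ trinomial equations, and the guess becomes a case of Kushnirenko's conjecture. Haas [6] refuted that conjecture with two trinomials having five positive roots; see also [7]. Li, Rojas and Wang [8] proved that five is the maximum for $n=2$. They also noted that independent copies of Haas's system give $5^{n/2}$ roots for even $n$. We know of no larger growth rate for trinomial systems in the literature.

Larger counts are known when only the total number of monomials is restricted [9–12]. In particular, Bihan [11] obtains $\binom{2n}{n}$ positive roots with $2n+1$ monomials. Those results allow more than three terms per equation, so they do not apply here. The trinomial systems of Besevic reported in [12] have at most $n+3$ monomials in total and quadratically many roots.

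We let $N_\theta(n)$ denote the supremum, over all LCPs in $n$ variables, of the number of nondegenerate zeros of the smoothed equation. Define the Pell numbers by

$$p_0=1,\qquad p_1=2,\qquad p_{n+1}=2p_n+p_{n-1},$$

so that $p_n^{1/n}\to1+\sqrt2$. For every $\theta$ generated as in [5] (Assumption 1 below), we prove that

$$N_\theta(n)=2^n\ \text{ if the curve is a hyperbola},\qquad N_\theta(n)\ge p_n\ \text{ otherwise}.$$

For trinomial systems, this raises the lower bound on the growth rate from $\sqrt5\approx2.236$ to $1+\sqrt2\approx2.414$. A further construction gives $13$ roots for $n=3$, where products give $10$.

The main device is to replace one neuron by two copies that strongly inhibit each other. Competition by mutual inhibition is a classical idea in neural modelling [13], and our two-variable system has the symmetric form of Haas's example. The new point is that the replacement can be nested. Each step doubles the existing solutions and also recovers those of the step before.

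Section 2 describes the smoothing curves and their tails. Section 3 contains the constructions, and Section 4 applies them to the neural network and to trinomial systems. Examples are given in Section 5, and open questions in Section 6.

Scalar functions act on vectors componentwise. A zero of a $C^1$ map between spaces of equal dimension is *nondegenerate* if the Jacobian there is nonsingular. We use Sard's theorem for $C^1$ functions of one variable. We also use the *persistence* of nondegenerate zeros: if $H_j\to H$ in $C^1$ near a nondegenerate zero of $H$, then for large $j$ the maps $H_j$ have nondegenerate zeros converging to it.

## 2. Smoothing curves for LCP

We begin with the functions and the network of [5], and reduce the counting problem to a fixed-point system. The following assumption holds throughout.

**Assumption 1.** On $[0,\infty)$, the function $\theta$ solves

$$\theta'=\bar f(\theta)(1-\theta)^k,\qquad \theta(0)=0. \tag{2.1}$$

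Here $k\ge1$, and $\bar f$ is $C^1$ near $[0,1]$ and positive on $[0,1]$. For $t<0$, we set $\theta(t)=\bar f(0)t$.

By [5, Proposition 3.1], $\theta$ is an increasing bijection from $\mathbb R$ onto $(-\infty,1)$. For $r>0$ and an affine map $F$, put

$$\phi_r(s,t)=r\,\theta^{-1}\big(\theta(s/r)+\theta(t/r)-1\big),\qquad \Phi_r(x)=\big(\phi_r(x_i,F_i(x))\big)_{i=1}^n .$$

With the energy $\Psi_r=\frac12\|\Phi_r\|^2$ and a constant $\rho>0$, the first network of [5] is

$$\dot x=-\rho\nabla\Psi_r(x). \tag{NN1}$$

The *smoothing curve* is the graph of

$$\gamma(t):=\theta^{-1}(1-\theta(t)),\qquad t>0.$$

The function $\gamma$ is a $C^1$ bijection of $(0,\infty)$ with $\gamma'<0$ and $\gamma(\gamma(t))=t$. Its fixed point is $\bar t:=\theta^{-1}(1/2)$. Since $\theta<1$, we have $\phi_r(s,t)=0$ exactly when $s,t>0$ and $s/r=\gamma(t/r)$.

For any $C^1$ function $g:(0,\infty)\to(0,\infty)$, we denote by $S_g(M,q)$ the system

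$$z-g(Mz+q)=0,\qquad Mz+q>0 .$$

**Definition 2.1.** $N_\theta(n)$ is the supremum, over $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, of the number of nondegenerate solutions of $S_\gamma(M,q)$. We call $\theta$ *hyperbolic* if $t\gamma(t)$ is constant.

Part (i) below shows that this agrees with the description in the Introduction, for every $r>0$.

**Lemma 2.1.**

(i) *Let $F(x)=Mx+rq$. Then $rz$ is a nondegenerate zero of $\Phi_r$ if and only if $z$ is a nondegenerate solution of $S_\gamma(M,q)$. Every such zero is an exponentially stable equilibrium of (NN1).*

(ii) *If $g(t)\to\infty$ as $t\searrow0$, then for some $q\in\mathbb R$ the scalar system $S_g(-1,q)$ has at least two nondegenerate solutions.*

(iii) *$N_\theta(1)\ge2$ and $N_\theta(m+n)\ge N_\theta(m)N_\theta(n)$.*

**Proof.** (i) At a zero of $\phi_r$, its gradient is a positive multiple of $(1,-\gamma'(t/r))$. Hence the two Jacobians differ by an invertible diagonal factor. Near a nondegenerate zero $x^*$, the energy is bounded above and below by positive multiples of $\|x-x^*\|^2$. Moreover, $\|\nabla\Psi_r\|^2=\|\nabla\Phi_r\,\Phi_r\|^2\ge c\Psi_r$ there, for some $c>0$. Thus $\dot\Psi_r\le-\rho c\Psi_r$, which gives exponential stability.

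(ii) With $t=q-z$, the system reads $t+g(t)=q$. The left side tends to $\infty$ at both ends of $(0,\infty)$. Take for $q$ a regular value larger than its minimum.

(iii) Use (ii) and block diagonal matrices. □

By (iii) and Fekete's lemma, the growth rate

$$R_\theta:=\lim_{n\to\infty}N_\theta(n)^{1/n}\in[2,\infty]$$

exists. Our constructions depend on the ends of the curve, which are governed by $k$.

**Lemma 2.2.**

(i) *If $k=1$, then $\gamma'(t)/\gamma(t)\to-\bar f(1)$ as $t\to\infty$.*

(ii) *If $k>1$ and $\nu=1/(k-1)$, there is $c>0$ such that $\gamma(t)\sim ct^{-\nu}$ and $t\gamma'(t)/\gamma(t)\to-\nu$ as $t\to\infty$.*

(iii) *If $k>1$, then $\gamma(\varepsilon t)/\gamma(\varepsilon)\to t^{1-k}$ as $\varepsilon\searrow0$, in $C^1$ on compact subsets of $(0,\infty)$.*

**Proof.** Let $\psi=1-\theta$. From $\theta(\gamma(t))=\psi(t)$ and its derivative, we get $\gamma\sim\psi/\bar f(0)$ and $\gamma'\sim\psi'/\bar f(0)$ as $t\to\infty$. By (2.1),

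$$\gamma'/\gamma\sim-\bar f(1)\,\psi^{k-1}.$$

This proves (i).

If $k>1$, then $(\psi^{1-k})'=(k-1)\bar f(\theta)\to(k-1)\bar f(1)$. Hence $\psi^{k-1}\sim\nu/(\bar f(1)t)$, and (ii) follows.

Since $\gamma$ is its own inverse, (ii) implies that $\gamma(t)\sim(c/t)^{k-1}$ and $t\gamma'(t)/\gamma(t)\to1-k$ as $t\searrow0$. These two limits give (iii). □

## 3. Designing problems with many zeros

We give two constructions. The first will cover all $k\ne2$, and the second treats $k=2$.

**Definition 3.1.** A $C^1$ function $g:(0,\infty)\to(0,\infty)$ with $g'<0$ has a *light tail* if

$$\liminf_{t\to\infty}\frac{-tg'(t)}{g(t)}>1\qquad\text{and}\qquad\lim_{t\to\infty}t^2g'(t)=0. \tag{3.1}$$

Dividing the second expression by the first shows that $tg(t)\to0$ as well. By Lemma 2.2, $\gamma$ has a light tail when $1\le k<2$. The function $t^{1-k}$ has a light tail when $k>2$.

Write the data of an $n$-dimensional system as

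$$M=\begin{pmatrix}\hat M&u\\ v^T&d\end{pmatrix},\qquad q=\begin{pmatrix}\hat q\\ q_n\end{pmatrix}.$$

We call $S_g(\hat M,\hat q)$ the *truncation* of $S_g(M,q)$. For $n=1$ it is the empty system, which has one nondegenerate solution by convention. For $\mu>0$, the *$\mu$-duplication* of $S_g(M,q)$ is the $(n+1)$-dimensional system with data

$$\begin{pmatrix}\hat M&u&u\\ v^T&d&d+\mu\\ v^T&d+\mu&d\end{pmatrix},\qquad \begin{pmatrix}\hat q\\ q_n\\ q_n\end{pmatrix}. \tag{3.2}$$

**Theorem 3.1.** *Let $g$ have a light tail. Suppose that a system $S_g(M,q)$ of dimension $m\ge1$ has at least $A_m$ nondegenerate solutions, and that its truncation has at least $A_{m-1}$. Define $A_{n+1}=2A_n+A_{n-1}$ for $n\ge m$. Apply successive duplications with parameters $\mu_m,\ldots,\mu_{n-1}$, each sufficiently large in terms of the preceding data. Then the resulting $n$-dimensional system has at least $A_n$ nondegenerate solutions.*

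The proof rests on the following description of a single duplication.

**Lemma 3.1.** *Let $g$ have a light tail, and let $A,B$ be nonnegative integers. Suppose that $S_g(M,q)$ has at least $A$ nondegenerate solutions and its truncation has at least $B$. Then for all sufficiently large $\mu$, the $\mu$-duplication has at least $2A+B$ nondegenerate solutions.*

**Proof.** Write $Mz+q=(\hat F(z),F_n(z))$. In the unknowns $(y,a,b)\in\mathbb R^{n-1}\times\mathbb R\times\mathbb R$, the duplicated system is

$$\begin{aligned}
y-g\big(\hat F(y,a+b)\big)&=0,\\
a-g\big(F_n(y,a+b)+\mu b\big)&=0,\\
b-g\big(F_n(y,a+b)+\mu a\big)&=0.
\end{aligned} \tag{3.3}$$

*Step 1: one copy suppresses the other.* Let $(y^*,a^*)$ be a nondegenerate solution of $S_g(M,q)$. Then $a^*>0$. Substitute $b=w/\mu$ and multiply the last equation by $\mu$. It becomes

$$w-\mu g(T)=0,\qquad T=F_n(y,a+w/\mu)+\mu a .$$

On a small closed ball around $(y^*,a^*,0)$, we have $T\ge\mu a^*/2$ and $\|\nabla T\|=O(\mu)$ for large $\mu$. Therefore, uniformly on this ball,

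$$\mu g(T)=O\big(Tg(T)\big)\to0,\qquad \|\nabla(\mu g(T))\|=O\big(T^2|g'(T)|\big)\to0 .$$

The rescaled left side of (3.3) thus converges in $C^1$ to

$$(y,a,w)\mapsto\big(y-g(\hat F(y,a)),\ a-g(F_n(y,a)+w),\ w\big).$$

This map vanishes at $(y^*,a^*,0)$, where its Jacobian is block triangular and nonsingular. By persistence, (3.3) has a nondegenerate solution tending to $(y^*,a^*,0)$. Exchanging $a$ and $b$ gives another one, tending to $(y^*,0,a^*)$.

*Step 2: the copies suppress each other.* Let $y^0$ be a nondegenerate solution of the truncation. The function $t\mapsto t-\mu g(t)$ has positive derivative and tends to $\infty$ with $t$. At each fixed $t$, it tends to $-\infty$ as $\mu\to\infty$. Hence, for $\sigma$ in any bounded interval and $\mu$ large, the equation

$$t-\mu g(t)=\sigma$$

has a unique solution $t_\mu(\sigma)$, and $t_\mu\to\infty$ uniformly on that interval. Put $a_\mu(\sigma)=g(t_\mu(\sigma))$. Then $a=g(\sigma+\mu a)$ if and only if $a=a_\mu(\sigma)$. Moreover, $a_\mu\to0$ uniformly, and

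$$|a_\mu'|=\frac{|g'(t_\mu)|}{1+\mu|g'(t_\mu)|}\le\frac1\mu .$$

On the subspace $a=b$, near $(y^0,0,0)$, system (3.3) is therefore equivalent to

$$y-g\big(\hat F(y,2a)\big)=0,\qquad a-a_\mu\big(F_n(y,2a)\big)=0. \tag{3.4}$$

The left side converges in $C^1$ to $(y-g(\hat F(y,2a)),\,a)$, which has a nondegenerate zero at $(y^0,0)$. So (3.4) has a nondegenerate solution nearby. It gives a solution of (3.3) tending to $(y^0,0,0)$.

*Step 3: the solution from Step 2 is nondegenerate.* At this solution put $\sigma=F_n(y,2a)$ and $t=t_\mu(\sigma)$. The Jacobian of (3.3) commutes with the exchange of $a$ and $b$. It therefore preserves the subspace $\{a=b\}$ and the line spanned by $(0,1,-1)$.

On the subspace, it is the Jacobian of (3.4) with the last row multiplied by $1-\mu g'(t)>0$, and so it is nonsingular. On the line, it is multiplication by

$$1+\mu g'(t)=1-\Big(1-\frac\sigma t\Big)\frac{-tg'(t)}{g(t)},$$

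where we used $\mu=(t-\sigma)/g(t)$. Since $\sigma$ is bounded and $t\to\infty$, this number is negative for large $\mu$ by (3.1).

The $2A+B$ limit points in Steps 1 and 2 are distinct. Hence the solutions are distinct for large $\mu$. □

**Proof of Theorem 3.1.** By (3.2), the truncation of a duplicated system is the system that was duplicated. Thus, if two consecutive systems have at least $A_{n-1}$ and $A_n$ nondegenerate solutions, Lemma 3.1 gives at least $2A_n+A_{n-1}$ for the next one. The claim follows by induction. □

**Remark 3.1.** Starting from the scalar system $S_g(-1,q_0)$, the construction produces the symmetric data

$$M_{ii}=-1,\qquad M_{ij}=\mu_{\min(i,j)}-1\quad(i\ne j),\qquad q=(q_0,\ldots,q_0)^T. \tag{3.5}$$

For $g(t)=1/t$, Step 1 fails, because the influence $\mu g(T)$ of the suppressed copy does not tend to zero.

When $k=2$, both ends of the curve are asymptotically hyperbolic, and Theorem 3.1 is not available. In this case any deviation from an exact hyperbola already has a strong effect in two variables.

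**Proposition 3.1.** *If $k=2$ and $\theta$ is not hyperbolic, then $N_\theta(2)\ge6$.*

**Proof.** Let $\kappa(t)=t\gamma(t)$. Then $\kappa\circ\gamma=\kappa$, and $\kappa(t)\to c>0$ as $t\to\infty$ by Lemma 2.2(ii). As $\kappa$ is not constant, there is $t_0>\bar t$ with $\kappa(t_0)\ne c$. Choose $\lambda$ strictly between $\kappa(t_0)$ and $c$, and let $\sigma$ be the sign of $c-\lambda$. Note that $\lambda>0$.

Consider the affine functions

$$u(s,t)=t+\varepsilon_2s+\varepsilon_1,\qquad v(s,t)=s+\varepsilon_2t+\varepsilon_1,$$

with $|\varepsilon_1|<\bar t/4$ and $|\varepsilon_2|<1/2$. On the curve $s=\gamma(t)$, their product is

$$E(t)=(1+\varepsilon_2^2)\kappa(t)+\varepsilon_1(1+\varepsilon_2)\big(t+\gamma(t)\big)+\varepsilon_2\big(t^2+\gamma(t)^2\big)+\varepsilon_1^2 .$$

We choose the parameters in three stages. Each change is taken small enough to preserve the signs already obtained.

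1. For $\varepsilon_1=\varepsilon_2=0$, the sign of $E-\lambda$ is $-\sigma$ at $t_0$ and $\sigma$ at some $t_1>t_0$.
2. Give $\varepsilon_1$ the sign $-\sigma$. The linear term dominates at infinity, so the sign is $-\sigma$ at some $t_2>t_1$.
3. Give $\varepsilon_2$ the sign $\sigma$. The quadratic term dominates at infinity, so the sign is $\sigma$ at some $t_3>t_2$.

Now move $\lambda$ slightly so that it is a regular value of $E$. Then $E-\lambda$ has at least three simple zeros in $(\bar t,\infty)$. Since $E\circ\gamma=E$, it has three more in $(0,\bar t)$. At each of them $uv=\lambda>0$. Also,

$$u+v=(1+\varepsilon_2)\big(t+\gamma(t)\big)+2\varepsilon_1>0,$$

because $t+\gamma(t)\ge\bar t$. Thus $u,v>0$, and the system

$$s=\gamma(t),\qquad u(s,t)=\lambda/v(s,t)$$

has six nondegenerate solutions with $v>0$.

By Lemma 2.2(iii), these solutions persist when $1/v$ is replaced by $\gamma(\varepsilon v)/\gamma(\varepsilon)$ for small $\varepsilon>0$. The functions $z_1=s$ and $z_2=\gamma(\varepsilon)u/\lambda$ are affine coordinates on the plane. In these coordinates the system reads $z_1=\gamma(t)$, $z_2=\gamma(\varepsilon v)$, where $t$ and $v$ are affine in $z$. This is of the form $S_\gamma(M,q)$. □

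## 4. Equilibria of the smoothed neural network

We first treat all functions satisfying Assumption 1, and then the exponential function in more detail.

### 4.1. The dichotomy

**Theorem 4.1.** *Let $\theta$ satisfy Assumption 1.*

(i) *If $\theta$ is hyperbolic, then $N_\theta(n)=2^n$ for all $n\ge1$, and $R_\theta=2$.*

(ii) *If $\theta$ is not hyperbolic, in particular if $k\ne2$, then $N_\theta(n)\ge p_n$ for all $n\ge1$, and $R_\theta\ge1+\sqrt2$. Consequently, for each $r>0$ there is an LCP in $n$ variables for which (NN1) has at least $p_n$ exponentially stable equilibria of zero energy. If $k\ne2$, its matrix can be taken symmetric.*

**Proof.** (i) If $\gamma(t)=c/t$, every nondegenerate solution of $S_\gamma(M,q)$ is a nondegenerate solution of the quadratic system $z_i(Mz+q)_i=c$, $i=1,\ldots,n$. Bézout's theorem gives $N_\theta(n)\le2^n$. Lemma 2.1(iii) gives the reverse inequality.

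(ii) By Lemma 2.2, a hyperbolic function must have $k=2$. We distinguish three cases.

Suppose that $1\le k<2$. Then $\gamma$ has a light tail. Apply Theorem 3.1 to the scalar system of Lemma 2.1(ii), with $A_0=1$ and $A_1=2$. This gives at least $p_n$ nondegenerate solutions for data of the form (3.5).

Suppose that $k>2$. The same argument applies to $g(t)=t^{1-k}$. By Lemma 2.2(iii), the resulting $p_n$ solutions persist for

$$z=\gamma\big(\varepsilon(Mz+q)\big)/\gamma(\varepsilon)$$

when $\varepsilon$ is small. In the variable $\gamma(\varepsilon)z$, this is the system $S_\gamma\big(\frac{\varepsilon}{\gamma(\varepsilon)}M,\ \varepsilon q\big)$, whose matrix is again symmetric.

Suppose that $k=2$. Proposition 3.1 and Lemma 2.1(iii) give

$$N_\theta(1)\ge p_1,\qquad N_\theta(2)\ge 6>p_2,\qquad N_\theta(n+2)\ge6N_\theta(n).$$

On the other hand, $p_{n+2}=5p_n+2p_{n-1}\le6p_n$ for $n\ge1$. Hence $N_\theta(n)\ge p_n$ by induction.

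The statement about (NN1) follows from Lemma 2.1(i). □

In Theorem 4.1, the constant term of the LCP is scaled with $r$. At the cost of one more variable, a single LCP works for all $r$.

**Corollary 4.1.** *Let $\theta$ be non-hyperbolic and let $n\ge1$. There is an LCP in $n+1$ variables with exactly one solution such that, for every $r>0$, (NN1) has at least $p_n$ exponentially stable equilibria of zero energy.*

**Proof.** Take $S_\gamma(M,q)$ with at least $p_n$ nondegenerate solutions. By persistence, we may perturb $M$ so that all its principal minors are nonzero. The same then holds for

$$\widetilde M=\begin{pmatrix}1&0\\ q/\bar t&M\end{pmatrix}.$$

A nonzero solution of LCP$(\widetilde M,0)$ would make the principal submatrix on its support singular. So $0$ is the only solution.

If $z$ is a nondegenerate solution of $S_\gamma(M,q)$, then $(\bar t,z)$ solves $S_\gamma(\widetilde M,0)$. The Jacobian is block triangular with first entry $1-\gamma'(\bar t)>0$, so this solution is nondegenerate. Lemma 2.1(i) now applies for every $r$, with $F(x)=\widetilde Mx$. □

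**Remark 4.1.** These equilibria are the points $r(\bar t,z)$. They all approach the solution as $r\searrow0$, but they remain distinct for every positive $r$. For $n\ge5$, their number exceeds $2^{n+1}$.

### 4.2. Trinomial systems

Let $\theta_1(t)=1-e^{-t}$, so that $k=1$ and $\gamma(t)=-\log(1-e^{-t})$. With $X_i=e^{-z_i}$, the system $S_\gamma(M,q)$ becomes

$$X_i+e^{-q_i}\prod_{j=1}^nX_j^{M_{ij}}=1,\qquad i=1,\ldots,n. \tag{4.1}$$

Nondegenerate solutions correspond to nondegenerate positive roots. The construction of Section 3 now takes an explicit polynomial form.

**Theorem 4.2.** *For every $n\ge1$, there are positive integers $m_1,\ldots,m_{n-1}$ such that the trinomial system*

$$5X_i-5X_i^2=\prod_{j\ne i}X_j^{\,m_{\min(i,j)}},\qquad i=1,\ldots,n, \tag{4.2}$$

*has at least $p_n$ nondegenerate roots in $(0,1)^n$.*

**Proof.** For $M=-1$ and $q_0=\log5$, equation (4.1) is equivalent to $5X(1-X)=1$, which has two simple roots in $(0,1)$. Apply Theorem 3.1 with large integers $\mu_j$, and put $m_j=\mu_j-1$. Substituting (3.5) into (4.1) and multiplying the $i$th equation by $5X_i$ gives (4.2). □

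By [8, Theorem 1], two bivariate trinomials with real exponents have at most five nondegenerate positive roots. Hence $N_{\theta_1}(2)=p_2=5$. In every higher dimension, the Pell bound can be exceeded. The extra solutions come from the point where the branches found in Lemma 3.1 meet.

**Theorem 4.3.** *For $n\ge3$, we have $N_{\theta_1}(n)\ge p_n+p_{n-3}$. There are $n$ polynomials in $n$ variables, each with three terms, having at least this many nondegenerate positive roots. In particular, three trinomials can have at least $13$.*

**Proof.** We construct a three-dimensional system with $13$ nondegenerate solutions whose truncation has $5$.

*Step 1: a perturbation of the curve.* For affine functions $A(s,t)$ and $B(s,t)$, let

$$G(s)=e^{-s}A(s,\gamma(s))+e^{-\gamma(s)}B(s,\gamma(s)).$$

In the variable $X=e^{-s}$, these are exactly the functions

$$Q_0(X)+Q_1(X)\log X+Q_2(X)\log(1-X),\qquad \deg Q_i\le1.$$

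If such a function vanishes identically, analytic continuation around $0$ and $1$ shows that all $Q_i$ vanish. The functions $G$ therefore form a six-dimensional space. Hence there are points $0<s_1<\cdots<s_6$ at which the values of $G$ can be prescribed arbitrarily.

Fix $A$ and $B$ such that $G(s_j)$ has sign $(-1)^{j+1}$. After a small perturbation, we may also assume $\partial A/\partial t\ne0$. For large $\mu$, put $\delta=\mu^{-2}$ and

$$E(s,t)=e^{-s-\delta A(s,t)}+e^{-t-\delta B(s,t)}-1 .$$

Then

$$E(s_j,\gamma(s_j))=-\delta G(s_j)+O(\delta^2). \tag{4.3}$$

For a small number $\omega$ to be chosen, consider the following system in $(a,b,t)$:

$$E(a+b,t)=\omega,\qquad a=\gamma(t+\mu b),\qquad b=\gamma(t+\mu a). \tag{4.4}$$

*Step 2: the last two equations.* Let $h(a)=\gamma(a)+\mu a$ for $a>0$. This function is strictly convex and tends to $\infty$ at both ends. Its minimum is at $a_0=\log(1+1/\mu)$, and $\mu a_0\nearrow1$ as $\mu\to\infty$. The last two equations of (4.4) are equivalent to

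$$h(a)=h(b)=t+\mu(a+b).$$

Their gradients are independent unless $a=b=a_0$. Their solution set contains three curves, on each of which $t=\gamma(a)-\mu b$:

- the diagonal $b=a$;
- the arc parametrized by $a\ge a_0$, on which $b\in(0,a_0]$ is determined by $h(b)=h(a)$;
- the mirror image of this arc under the exchange of $a$ and $b$.

The arc is continuous, is smooth for $a>a_0$, and starts on the diagonal.

*Step 3: signs of $E$.* On the diagonal, with $1/(2\mu)\le a\le1/\mu$, we have $e^{-t}=(1-e^{-a})e^{\mu a}$ and $t=O(\log\mu)$. Therefore

$$E(2a,t)=a\,(e^{\mu a}-2)+O(\mu^{-2}\log\mu).$$

Since $e^{1/2}<2<e$, this is negative at $a=1/(2\mu)$ and positive at $a=a_0$ for large $\mu$.

At the point of the arc with $a=s_j$, we have $\gamma(b)=h(s_j)-\mu b\ge\mu s_j-1$. Hence $b=O(e^{-\mu s_j})$, and

$$(a+b,t)=(s_j,\gamma(s_j))+o(\delta).$$

By (4.3), the sign of $E$ at this point is $(-1)^j$. Along the arc, the signs at $a_0<s_1<\cdots<s_6$ are thus

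$$+,\ -,\ +,\ -,\ +,\ -,\ +.$$

*Step 4: counting.* Fix such a $\mu$. Choose $\omega\in(-1,1)$ so small that $E-\omega$ has the same signs as $E$ at all the points used above, including those in (4.3). By Sard's theorem, we may also require $\omega$ to be a regular value of $E$ along the open arc, along the diagonal, and along the curve $s\mapsto(s,\gamma(s))$.

Then (4.4) has at least six solutions on the open arc, six on its mirror image, and one on the diagonal with $a<a_0$. These $13$ solutions are distinct. None has $a=b=a_0$, so all are nondegenerate.

Since $\partial A/\partial t\ne0$, the functions

$$z_1=a+b+\delta A(a+b,t)+\log(1+\omega),\qquad z_2=a,\qquad z_3=b$$

are affine coordinates. The first equation of (4.4) reads

$$z_1=\gamma\big(t+\delta B(a+b,t)+\log(1+\omega)\big).$$

So (4.4) is a system $S_\gamma(M,q)$. Its truncation is obtained by setting $b=0$ and dropping the last equation, which leaves $E(a,t)=\omega$ and $a=\gamma(t)$. By (4.3) and the choice of $\omega$, the truncation has at least five nondegenerate solutions.

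Theorem 3.1 with $A_2=5$ and $A_3=13$ now gives at least $A_n=p_n+p_{n-3}$ nondegenerate solutions in dimension $n\ge3$.

Finally, persistence lets us replace $M$ in (4.1) by a nearby matrix with nonzero rational entries. Substituting $X_j=Y_j^d$ for a common denominator $d$, and multiplying by suitable monomials, gives polynomials with three terms each. □

## 5. Examples

We illustrate the results with the functions used in [5]. Table 1 compares the bounds with the earlier product construction.

**Table 1.** Bounds in small dimensions.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Hyperbolic $\theta$ (exact) | 4 | 8 | 16 | 32 | 64 | 128 | 256 |
| $\theta_1$, lower bound from products [6,8] | 5 | 10 | 25 | 50 | 125 | 250 | 625 |
| Non-hyperbolic $\theta$, lower bound (Theorem 4.1) | 5 | 12 | 29 | 70 | 169 | 408 | 985 |
| $\theta_1$, lower bound (Theorems 4.2 and 4.3) | 5 | 13 | 31 | 75 | 181 | 437 | 1055 |

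**Example 5.1** (*The five functions of [5]*)**.** Besides $\theta_1$, these are

$$\theta_2=\tanh t,\qquad \theta_3=\frac t{t+1},\qquad \theta_4=1-\frac4{(t+2)^2},\qquad \theta_5=\frac t{\sqrt{t^2+1}},$$

with $k=1,\,2,\,3/2,\,3/2$, respectively. For $\theta_3$ we have $\gamma(t)=1/t$, so $N_{\theta_3}(n)=2^n$. The other four functions satisfy $N_\theta(n)\ge p_n$. In particular, the dividing line is not the one between $\mathscr F_1$ and $\mathscr F_2$.

The curve of $\theta_4$ has degree four, so Bézout's theorem gives $1+\sqrt2\le R_{\theta_4}\le4$.

**Example 5.2** (*Positive matrices*)**.** Negative entries are not needed to exceed $2^n$. Let $1\le k<2$, and start from $S_\gamma(1,0)$, which has the nondegenerate solution $\bar t$. Theorem 3.1 with $A_0=A_1=1$ produces symmetric matrices with

$$M_{ii}=1,\qquad M_{ij}=1+\mu_{\min(i,j)}\quad(i\ne j),$$

and $q=0$. The only solution of this LCP is $0$. Nevertheless, for every $r>0$, (NN1) has at least $3,7,17,41,99,\ldots$ exponentially stable equilibria in dimensions $2,3,4,5,6,\ldots$

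## 6. Conclusions

Within the family generated by (2.1), hyperbolic smoothing allows at most $2^n$ nondegenerate zeros, the same as the bound on isolated solutions of the LCP. Every other member allows at least $p_n$ on suitable problems, which is exponentially more. For the exponential function, the construction raises the lower bound on the growth rate of positive roots of trinomial systems from $\sqrt5$ to $1+\sqrt2$.

These are worst-case statements. The parameters $\mu_j$ are chosen successively large, and we give no estimate of their size. We also do not determine $R_\theta$ for any non-hyperbolic function.

Two questions remain open here. The first is whether some $\theta$ attains $R_\theta=1+\sqrt2$. The second is whether $R_{\theta_1}$ is finite. The fewnomial bound of Bihan and Sottile [14], applied to the $2n+1$ monomials of (4.1), gives only $N_{\theta_1}(n)\le\frac{e^2+3}{4}\,2^{\binom n2}n^n$.
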